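# The Arc Length of the Regularization Path of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

As the regularization parameter of a hinge loss Support Vector Machine (SVM) grows from zero to infinity, the normal vector of the decision surface traces a polygonal path from the origin to a final vector. We determine how long this path can be, in units of the norm of the final vector, for training sets of at most $N$ points (repetitions allowed). For linearly separable sets in any dimension $n\ge2$, and for arbitrary sets in the plane, the worst case is $\sqrt{\tfrac12\ln N}+o(1)$. The upper bound also covers the Gaussian kernel with distinct inputs. For arbitrary sets in dimension $n\ge3$ the worst case is instead $(N/n)^{\Theta(n)}$, provided $N$ exceeds a constant multiple of $n$, and it is $2^{\Theta(N)}$ if the dimension is unrestricted. The sets giving these last two lower bounds become separable when a single point is removed.

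## 1 Introduction

A Support Vector Machine (Cortes and Vapnik 1995) classifies points by means of a hyperplane, chosen by balancing the width of the margin against the violations of it. The balance is set by a regularization parameter $C$, so a training set determines a whole family of normal vectors $w(C)$, known as the regularization path.

Pontil and Verri (1998) described this family locally. On each of finitely many intervals, $w(C)=w_1+Cw_2$ with $w_1$ and $w_2$ orthogonal. A small change $\delta C$ therefore displaces the normal by $\delta C\,w_2$, and they concluded that the solution is usually stable. It is natural to ask what these displacements add up to. How far does the normal travel over all values of $C$, compared with the distance between its first and last positions?

Our purpose is to answer this question in the worst case. If the $N$ training points are separable, or lie in a plane, the ratio is at most $\sqrt{\tfrac12\ln N}+o(1)$, whatever the scale of the data and the width of the margin. This bound is sharp up to the $o(1)$ term. Without separability the ratio can be of order $\sqrt N$ in three dimensions, and exponential in $N$ when the dimension is free to grow.

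Earlier work on the size of the path counts its bends. Hastie et al. (2004) gave an algorithm for following it, and Gärtner, Jaggi, and Maria (2012) showed that there can be exponentially many bends. A curve with many bends, however, can be short. Arc length has been studied for general convex losses. Torralba (1996) found a planar regularization path of infinite length, and Bolte and Pauwels (2022) did so with a smooth loss. Our examples zigzag as theirs do, but must be built from few hinge terms of equal weight. For the gradient flow of a quadratic function, Gupta, Balakrishnan, and Ramdas (2021) bounded the relative length in terms of the square root of the logarithm of the condition number. We know of no earlier estimate of the arc length of the SVM path in terms of the number of points.

Section 2 collects the facts we need about SVMs. Section 3 contains the results, and section 4 discusses them. A matrix factorization used in section 3 is established in the Appendix.

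## 2 Theoretical overview

We recall the optimality conditions, derive the orthogonal decomposition without assuming nondegeneracy, and define the quantity to be studied.

### 2.1 Optimal hyperplane

A training set $S$ is a list of $N$ points $x_i\in\mathbb R^n$ with labels $y_i=\pm1$. Points may be repeated, and both labels occur. Writing $t_+=\max(t,0)$, let

$$L(w)=\min_b\sum_i\bigl(1-y_i(w\cdot x_i+b)\bigr)_+ .$$

The function $L$ is convex, piecewise linear and nonnegative, so it attains its minimum. The set $S$ is *separable* if this minimum is zero. For $C>0$, the normal $w(C)$ is the unique solution of

**Problem P1.** Minimize $\tfrac12\|w\|^2+CL(w)$.

A pair $(w,b)$ is optimal if and only if there are multipliers $\alpha_i$ satisfying the Kuhn-Tucker conditions

$$w=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_iy_i=0,\qquad 0\le\alpha_i\le C, \tag{1}$$

$$\alpha_i=C\ \text{ if }\ y_i(w\cdot x_i+b)<1,\qquad \alpha_i=0\ \text{ if }\ y_i(w\cdot x_i+b)>1. \tag{2}$$

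Since (1) gives $\|w\|^2=\sum\alpha_iy_i(w\cdot x_i+b)$, it follows from (2) that

$$\sum_i\alpha_i=\|w\|^2+CL(w),\qquad\text{and hence}\qquad \|w(C)\|^2\le NC. \tag{3}$$

Optimality also means that $-w(C)/C$ is a subgradient of $L$, that is,

$$L(v)\ge L(w(C))-\frac{w(C)\cdot(v-w(C))}{C}\qquad\text{for all }v. \tag{4}$$

### 2.2 Orthogonal decomposition

For a pattern $\sigma\in\{-,0,+\}^N$, let $I_\sigma$ be the set of $C>0$ for which some $(w,b,\alpha)$ satisfies (1) together with:

- $y_i(w\cdot x_i+b)\le1$ and $\alpha_i=C$, if $\sigma_i=-$;
- $y_i(w\cdot x_i+b)=1$, if $\sigma_i=0$;
- $y_i(w\cdot x_i+b)\ge1$ and $\alpha_i=0$, if $\sigma_i=+$.

These conditions imply (2) and are linear in $(C,w,b,\alpha)$. Thus $I_\sigma$ is an interval, closed in $(0,\infty)$. The graph of $w(C)$ over it is convex, so $w(C)=w_1+Cw_2$ there.

Take $C\ne C'$ in $I_\sigma$. The difference $\alpha_i/C-\alpha_i'/C'$ vanishes unless $\sigma_i=0$, in which case $(w-w')\cdot x_i=b'-b$. Therefore

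$$(w-w')\cdot\Bigl(\frac wC-\frac{w'}{C'}\Bigr)=(b'-b)\sum_iy_i\Bigl(\frac{\alpha_i}C-\frac{\alpha'_i}{C'}\Bigr)=0 .$$

The left side is a nonzero multiple of $w_1\cdot w_2$. We recover the decomposition of Pontil and Verri (1998),

$$w(C)=w_1+Cw_2,\qquad w_1\cdot w_2=0. \tag{5}$$

To cover $(0,\infty)$ we need only the sign patterns actually taken by the $N$ affine functions $y_i(w\cdot x_i+b)-1$ on $\mathbb R^{n+1}$. The maximum number of patterns of $N$ affine functions on $\mathbb R^d$ obeys the standard recursion $P(N,d)\le P(N-1,d)+2P(N-1,d-1)$. Hence the path is continuous and consists of $P$ pieces of the form (5), where

$$P\le\sum_{k\le n+1}2^k\binom Nk . \tag{6}$$

This sum is at most $3^N$, and at most $(2eN/(n+1))^{n+1}$ if $N\ge n+1$.

### 2.3 Length of the path

By (3) the path starts at $w(0)=0$. If $v$ minimizes $L$, comparing $v$ with $w(C)$ in P1 gives $\|w(C)\|\le\|v\|$ and $L(w(C))\le L(v)+\|v\|^2/(2C)$. So the unbounded piece is constant, and its value $w_\infty$ is the minimizer of $L$ of least norm. If $w_\infty=0$ the path is a single point, and we exclude this case. By (4), we then have $w(C)\neq0$ for all $C>0$.

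**Definition 1.** Let $\ell(s,t)=\int_s^t\|dw/dC\|\,dC$. The *relative length* of the path is

$$\Lambda(S)=\ell(0,\infty)/\|w_\infty\| .$$

We denote by $\Lambda(N,n)$ its supremum over all sets of at most $N$ points in $\mathbb R^n$, and by $\Lambda_{\rm sep}(N,n)$ its supremum over the separable ones.

Multiplying all points by $\lambda$ replaces $w(C)$ by $w(\lambda^2C)/\lambda$, so $\Lambda(S)$ does not depend on the scale of the data.

As an example, take the positive points $(2,0)$ and $(0,1)$ and the negative points $(-2,0)$ and $(0,-1)$. Then $w(C)=(\min(4C,\tfrac12),\min(2C,1))$, which has one bend, and $\Lambda(S)=(3+\sqrt5)/(2\sqrt5)\approx1.17$.

## 3 Mathematical properties

We first obtain estimates valid for every training set. We then treat the separable and planar cases, the nonseparable case, and nonlinear kernels.

### 3.1 Consequences of orthogonality

For $s\le t$ put $E(s,t)=\|w(t)\|^2-\|w(s)\|^2$. By (5), on each piece $\|w\|^2=\|w_1\|^2+C^2\|w_2\|^2$. Consequently

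$$\int_s^tC\,\Bigl\|\frac{dw}{dC}\Bigr\|^2dC=\tfrac12E(s,t),$$

and the Cauchy-Schwarz inequality gives

$$\ell(s,t)^2\le\tfrac12\ln(t/s)\,E(s,t). \tag{7}$$

Small values of $C$ contribute little. Applying (7) and (3) on the intervals $[se^{-k-1},se^{-k}]$, we find

$$\ell(0,s)\le\sum_{k\ge0}\sqrt{Nse^{-k}/2}\le2\sqrt{Ns}. \tag{8}$$

Next, apply (4) in both directions to two nearby values of $C$ in the same piece. In the limit we obtain

$$\frac{d}{dC}L(w(C))=-\frac{w\cdot w_2}{C}=-\|w_2\|^2 . \tag{9}$$

Thus $L$ does not increase along the path, and (4) with $C=s$ and $v=w(t)$ yields

$$w(s)\cdot w(t)\ge\|w(s)\|^2,\qquad s\le t. \tag{10}$$

Equivalently, $\|w(t)-w(s)\|^2\le E(s,t)$. Each piece is a segment, and the values of $E$ over the pieces add up to $\|w_\infty\|^2$. Another use of Cauchy-Schwarz gives

$$\Lambda(S)\le\sqrt P. \tag{11}$$

### 3.2 Separable and planar cases

**Theorem 1.** *Let $S$ have at most $N$ points, $N\ge2$. If $S$ is separable, or if $S$ lies in $\mathbb R^2$, then*

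$$\Lambda(S)\le\sqrt{\tfrac12\ln(N\ln N)+20}+\frac2{\sqrt{\ln N}}. \tag{12}$$

*Moreover, as $N\to\infty$, both $\Lambda(N,2)$ and $\Lambda_{\rm sep}(N,n)$, uniformly in $n\ge2$, are equal to*

$$\sqrt{\tfrac12\ln N}+O\Bigl(\frac{\ln\ln N}{\sqrt{\ln N}}\Bigr).$$

We prove (12) in the two cases and then construct separable planar sets which match it. For the upper bounds we rescale so that $\|w_\infty\|=1$ and set $C_0=1/(N\ln N)<1$. By (8) and (7),

$$\ell(0,1)\le\frac2{\sqrt{\ln N}}+\sqrt{\tfrac12\ln(N\ln N)\,E(C_0,1)} . \tag{13}$$

It remains to examine $C\ge1$.

#### 3.2.1 Separable sets

For large $C$ we have $w(C)=w_\infty$ and $L(w_\infty)=0$. No point then violates the margin, and by (3) the multipliers add up to 1. The same $(w,b,\alpha)$ therefore satisfies (1) and (2) for every $C\ge1$. Hence $\ell(1,\infty)=0$, and (12) follows from (13).

#### 3.2.2 Arbitrary sets in the plane

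Here the path may keep moving after $C=1$, but we show that its sense of rotation changes at most twice. Let

$$\nu(C)=\frac1{2C}\sum_i\alpha_i=\frac12\Bigl(\frac{\|w(C)\|^2}{C}+L(w(C))\Bigr).$$

This is the sum of $\alpha_i/C$ over either class. Up to a factor it is the parameter of the $\nu$-SVM, whose monotonicity and counting properties are known (Schölkopf et al. 2000; Chang and Lin 2001). By (5) and (9), on each piece

$$\frac{d\nu}{dC}=-\frac{\|w_1\|^2}{2C^2}\le0. \tag{14}$$

Optimality at $C=1$ gives $L(w(1))-L(w_\infty)\le\frac12(1-\|w(1)\|^2)$, and therefore $\nu(1)-\nu(\infty)\le\frac12$. So $\nu$ takes at most one integer value on $[1,\infty)$. We can split $[1,\infty)$ into at most three intervals, in the interior of each of which either $\nu$ is constant or $k<\nu<k+1$ for a fixed integer $k$.

By (10), $w(C)\cdot w_\infty>0$. The signed angle from $w_\infty$ to $w(C)$ is thus a continuous function with values in $(-\pi/2,\pi/2)$. We claim that it is monotone on each of the three intervals.

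If $\nu$ is constant, then $w_1=0$ by (14) and the angle is constant.

Suppose instead that $k<\nu<k+1$. By (1) and (2), each class has at most $k$ points with $y_i(w\cdot x_i+b)<1$, and at least $k+1$ points with $y_i(w\cdot x_i+b)\le1$. Hence the $(k+1)$-th smallest value of $w\cdot x_i$ in the positive class is $1-b$, and the $(k+1)$-th largest value in the negative class is $-1-b$. The difference of these two order statistics is a positively homogeneous function of $w$, and it equals 2 throughout the interval. Two points of the path with the same angle must therefore coincide, and by (7) the path is constant between them. A continuous real function whose level sets are intervals is monotone, which proves the claim.

Let $[s,t]$ be one of the three intervals, and let $\vartheta$ be the angle between $w(s)$ and $w(t)$. By (10), $\cos\vartheta\ge\|w(s)\|/\|w(t)\|$, so $\|w(t)\|\sin\vartheta\le\sqrt{E(s,t)}$. Since the norm and the angle are both monotone,

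$$\ell(s,t)\le\|w(t)\|-\|w(s)\|+\|w(t)\|\,\vartheta\le\Bigl(1+\frac\pi2\Bigr)\sqrt{E(s,t)} .$$

We add these bounds to (13) and apply Cauchy-Schwarz. The values of $E$ sum to at most 1 and $3(1+\pi/2)^2<20$, so (12) follows.

#### 3.2.3 A matching example

We prescribe a zigzag and read off the training set from it. Fix an integer $T\ge4$, put $K=T^2$, and let

$$p_k=\Bigl(\sqrt k,\ \frac{(-1)^k}{2\sqrt T}\Bigr),\qquad k=1,\dots,K.$$

For $k\ge2$ let $d_k=p_k-p_{k-1}$ and $\delta_k=\|d_k\|^2$. Then

$$\frac1T\le\delta_k\le\frac1T+\frac1{4(k-1)}\le\frac12. \tag{15}$$

Define $c_1<\dots<c_K$ by $c_K=T^{-6}$ and $c_k/c_{k-1}=(1+\delta_k)/(1-\delta_k)$. Since $\|p_k\|^2-\|p_{k-1}\|^2=1$, we have $p_k\cdot d_k=(1+\delta_k)/2$ and $p_{k-1}\cdot d_k=(1-\delta_k)/2$. Hence $p_{k-1}/c_{k-1}-p_k/c_k$ is orthogonal to $d_k$.

The vector

$$z_k=\frac2{\sqrt k+\sqrt{k-1}}\Bigl(1,\ (-1)^{k-1}\sqrt T\,(\sqrt k-\sqrt{k-1})\Bigr)$$

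satisfies $z_k\cdot p_{k-1}=z_k\cdot p_k=1$, so it is orthogonal to $d_k$ as well. Thus $p_{k-1}/c_{k-1}-p_k/c_k=\mu_kz_k$, and comparing second coordinates shows that $\mu_k>0$. We also set $z_{K+1}=p_K/\|p_K\|^2$ and $\mu_{K+1}=\|p_K\|^2/c_K$. Summing, we obtain

$$p_j=c_j\sum_{k>j}\mu_kz_k,\qquad j=1,\dots,K. \tag{16}$$

For $2\le k\le K$,

$$z_k\cdot p_j=\frac{2\sqrt j\pm(\sqrt k-\sqrt{k-1})}{\sqrt k+\sqrt{k-1}},$$

which is at most 1 if $k>j$ and at least 1 if $k\le j$. In addition, $z_{K+1}\cdot p_j\le1$. Equation (16) is therefore the optimality condition showing that $p_j$ minimizes

$$\tfrac12\|w\|^2+c_j\sum_k\mu_k(1-z_k\cdot w)_+ . \tag{17}$$

Let $S$ consist of $\lceil\mu_k\rceil$ positive copies of $z_k$ and as many negative copies of $-z_k$, for $k=2,\dots,K+1$. The pair $(p_K,0)$ has zero loss, so $S$ is separable and $\|w_\infty\|\le\|p_K\|$. The total loss is convex and even in $b$, whence $L(w)=2\sum\lceil\mu_k\rceil(1-z_k\cdot w)_+$.

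Since $\|z_k\|\le2\sqrt T$, the objective of P1 at $C=c_j/2$ differs from (17) by a function with Lipschitz constant at most $2\sqrt T\,Kc_K=2T^{-7/2}$. Both objectives are 1-strongly convex, so their minimizers differ by at most this constant. It follows that

$$\Lambda(S)\ge\frac{(K-1)(T^{-1/2}-4T^{-7/2})}{\|p_K\|}=\sqrt T\,\bigl(1-O(T^{-2})\bigr). \tag{18}$$

Finally we count the points. The first coordinate of each $z_k$ is at least $1/(2T)$, so (16) with $j=1$ gives $\sum\mu_k\le2T/c_1$. By (15),

$$\ln(c_K/c_1)\le\sum_k(2\delta_k+4\delta_k^2)\le2T+O(\ln T).$$

Thus $S$ has at most $\exp(2T+O(\ln T))$ points. For a given large $N$ we may take $T=\frac12\ln N-O(\ln\ln N)$, and (18) completes the proof of Theorem 1. ∎

### 3.3 Nonseparable case in three or more dimensions

**Theorem 2.** *Let $m\ge1$ and $B\ge2$ be integers with $B^m\ge64$.*

*(a) There is a set of at most $6Bm+14$ points in $\mathbb R^{6m+6}$ with $\Lambda(S)\ge B^{m/2}/3$.*

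*(b) If $B\ge64$, there is a set of at most $2B+4$ points in $\mathbb R^3$ with $\Lambda(S)\ge\sqrt B/3$.*

*In both cases the set becomes separable when one point is removed.*

The proof again makes the path follow a zigzag. The difficulty is to produce $2B^m$ turns with only about $6Bm$ points. Following the principle of Yannakakis (1991), we obtain the points from a nonnegative factorization of a matrix.

#### 3.3.1 The zigzag and its matrix

Let $K=2B^m\ge128$ and $\eta=1/(4K)$. Choose $\theta\ge2$ so large that $q=e^{-2\theta}$ satisfies $Kq^\eta\le\eta$. For $i,j=0,\dots,K-1$ we now define

$$p_i=\Bigl(K+i,\ (-1)^i\frac{\sqrt K}2\Bigr),\qquad c_j=(K+j)Kq^{\eta-j},$$

$$G_{ij}=p_i\cdot p_j+c_jq^i,\qquad \gamma_j=\|p_j\|^2-(K+j)\eta .$$

The $c_j$ are increasing, the $\gamma_j$ are positive, and

$$G_{jj}-\gamma_j=(K+j)(Kq^\eta+\eta)\le1. \tag{19}$$

Let $\rho_i\in\{0,1\}$ be the parity of $i$, and put $\Delta_{ij}=\rho_i(1-\rho_j)+(1-\rho_i)\rho_j$. Since $p_j\cdot(p_i-p_j)=(K+j)(i-j)-K\Delta_{ij}/2$, we have

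$$G_{ij}-\gamma_j=(K+j)H_{ij}+\tfrac j2\Delta_{ij},\qquad H_{ij}=i+\eta-j-\tfrac12\Delta_{ij}+Kq^{\,i+\eta-j}. \tag{20}$$

Given a subspace $U$ of $\mathbb R^K$, call a matrix $(f_ih_j)$ a *$U$-term* if $f\ge0$, $h\ge0$ and $f\in U$. The following fact is proved in the Appendix.

**Lemma.** *There is a subspace $U$ of dimension at most $6m+6$, containing the vectors with components $1$, $i$, $\rho_i$ and $q^i$, such that $H$ is a sum of $6Bm+7$ $U$-terms. In particular, all entries of $H$ are nonnegative.*

We use the Lemma to write

$$G_{ij}=\sum_{r=1}^RY_{ir}\beta_{rj},\qquad Y_{ir}\ge1,\quad\beta_{rj}\ge0,\quad\sum_r\beta_{rj}=\gamma_j . \tag{21}$$

For part (a), equation (20) and the Lemma express $G_{ij}-\gamma_j$ as a sum of $6Bm+9$ $U$-terms $f_{ir}h_{rj}$. For these indexes put $Y_{ir}=1+Mf_{ir}$ and $\beta_{rj}=h_{rj}/M$. Add one more index $R=6Bm+10$, with $Y_{iR}=1$ and $\beta_{Rj}=\gamma_j-\sum_{r<R}\beta_{rj}$. Then (21) holds for large $M$. The matrix with rows $(p_i,q^i,Y_{i1},\dots,Y_{iR})$ has all its columns in $U$, so its rank is at most $6m+6$.

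For part (b), take $m=1$, $R=K=2B$, $Y_{ir}=G_{ir}/\gamma_r$ and $\beta=\mathrm{diag}(\gamma_r)$, with $r$ running over the $K$ columns of $G$. Then (21) holds because $H\ge0$. Each $Y_{ir}$ is a linear function of $(p_i,q^i)$, so the same matrix now has rank at most 3.

It remains to build from (21) a set of $R+4$ points, in a space whose dimension is this rank, with $\Lambda(S)\ge\sqrt K/4$. This suffices because $\sqrt K/4\ge B^{m/2}/3$.

#### 3.3.2 A constrained problem

We lift the zigzag while keeping it close to its plane, a device also used by Gärtner, Jaggi, and Maria (2012). Let

$$v_i=(p_i,\ \epsilon q^i,\ \epsilon Y_{i1},\dots,\epsilon Y_{iR}),\qquad \tilde p_i=(p_i,0,\dots,0),$$

with $\epsilon>0$ so small that $\|v_i-\tilde p_i\|\le1$ for all $i$. Let $V$ be the span of the $v_i$. Projecting suitable multiples of the coordinate vectors onto $V$, we get $\tau,z_1,\dots,z_R\in V$ with

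$$\tau\cdot v_i=q^i,\qquad z_r\cdot v_i=Y_{ir}.$$

Set also $z_0=\tau/q^{K-1}$, and let $w^j$ be the solution of

**Problem P2.** Minimize $F_j(w)=\tfrac12\|w\|^2+c_j\,\tau\cdot w$ over $w\in V$, subject to $z_r\cdot w\ge1$ for $r=0,\dots,R$.

Every $v_i$ is feasible. By (21), the identity

$$(\tilde p_j+c_j\tau)\cdot w=\sum_{r=1}^R\beta_{rj}\,z_r\cdot w$$

holds for $w=v_i$, and hence on all of $V$. For feasible $w$ its right side is at least $\gamma_j$. Completing the square gives

$$F_j(w)+\tfrac12\|p_j\|^2=\tfrac12\|w-\tilde p_j\|^2+(\tilde p_j+c_j\tau)\cdot w .$$

The inequality $F_j(w^j)\le F_j(v_j)$ therefore implies $\tfrac12\|w^j-\tilde p_j\|^2+\gamma_j\le\tfrac12+G_{jj}$. By (19),

$$\|w^j-\tilde p_j\|\le\sqrt3<2. \tag{22}$$

The Kuhn-Tucker conditions of P2 provide multipliers $\lambda_{rj}\ge0$, vanishing unless $z_r\cdot w^j=1$, such that

$$w^j+c_j\tau=\sum_{r=0}^R\lambda_{rj}z_r . \tag{23}$$

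#### 3.3.3 The training set

Choose $\kappa>0$ so small that $\omega=\kappa q^{K-1}/2\le1$ and $\sum_r\lambda_{rj}\le2c_j/\kappa$ for all $j$. Let $S\subset V$ consist of:

- the $R+1$ positive points $2z_0,\dots,2z_R$;
- two negative points at the origin;
- one positive point $-\kappa\tau$, which we call the outlier.

Without the outlier, $S$ is separated by $w=v_0$, $b=-1$.

Take $C=c_j/\kappa$, $w=w^j$ and $b=-1$. Assign the multiplier $\lambda_{rj}/2$ to $2z_r$, the multiplier $C$ to the outlier, and the multiplier $\frac12\bigl(C+\frac12\sum_r\lambda_{rj}\bigr)$ to each negative point. All of them lie in $[0,C]$, the two classes have equal totals, and (23) gives the first equation in (1).

The negative points lie on the margin. The outlier violates it, since $\tau\cdot w^j>0$. Each point $2z_r$ lies on or beyond the margin, and on it if $\lambda_{rj}>0$. So (2) holds too, and $w(c_j/\kappa)=w^j$. Consecutive $p_j$ are at least $\sqrt K$ apart, and (22) gives

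$$\ell(0,\infty)\ge(K-1)(\sqrt K-4). \tag{24}$$

We must still bound $\|w_\infty\|$. For any $(w,b)$, keep only the losses of the outlier, of $2z_0$, and of the negative points. Since $\omega\le1$, the total loss is at least

$$(1-b+\kappa\,\tau\cdot w)+\omega(1-b-2z_0\cdot w)+(1+\omega)(1+b)=2+2\omega .$$

This value is attained at $w=v_{K-1}$, $b=-1$. Hence $v_{K-1}$ minimizes $L$, and

$$\|w_\infty\|^2\le\|v_{K-1}\|^2\le(2K-1)^2+K/4+1\le4K^2 .$$

With (24) and $K\ge128$ we get $\Lambda(S)\ge\sqrt K/4$, which proves Theorem 2. ∎

#### 3.3.4 Order of growth

**Corollary.** *There is an absolute constant $A$ such that, for $n\ge3$ and $N\ge An$,*

$$\Bigl(\frac Nn\Bigr)^{n/40}\le\Lambda(N,n)\le\Bigl(\frac{2eN}{n+1}\Bigr)^{(n+1)/2}.$$

*For $N\ge86$, we have $2^{N/24-3}\le\sup_n\Lambda(N,n)\le3^{N/2}$.*

The upper bounds follow from (6) and (11).

For $3\le n\le11$, use Theorem 2(b) with $B=\lfloor(N-4)/2\rfloor$. For $n\ge12$, use Theorem 2(a) with $m=\lfloor n/6\rfloor-1\ge n/18$ and $B=\lfloor(N-14)/(6m)\rfloor\ge N/n-3$, which gives $\Lambda(N,n)\ge\frac13(N/n-3)^{n/36}$. In both cases the first lower bound holds once $N/n$ exceeds an absolute constant. For the last lower bound take $B=2$ and $m=\lfloor(N-14)/12\rfloor$. ∎

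### 3.4 Extension to nonlinear kernels

With a feature map $\varphi$, the normal lies in the finite-dimensional span of the points $\varphi(x_i)$. All the upper bounds therefore hold in the norm of feature space, with $n$ replaced by the dimension of this span. For a strictly positive definite kernel and distinct inputs, the feature points are linearly independent and hence separable. In that case (12) holds for every labeling in which both classes occur.

The bound extends to the decision function $f_C(x)=w(C)\cdot\varphi(x)+b(C)$. Let $N_+$ be the number of positive points and put $r_i=y_i-w\cdot\varphi(x_i)$. Away from the $r_i$, the total loss has derivative $\#\{i:r_i<b\}-N_+$ in $b$. We may thus take $b(C)$ to be the $N_+$-th smallest $r_i$, which is a Lipschitz function of $w$ with constant $\max_i\|\varphi(x_i)\|$.

For the Gaussian kernel all feature points have norm 1. With distinct inputs and this choice of $b$, every increasing sequence $C_1<C_2<\dots$ then satisfies

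$$\sum_k\sup_x\bigl|f_{C_{k+1}}(x)-f_{C_k}(x)\bigr|\le\bigl(\sqrt{2\ln N}+o(1)\bigr)\|w_\infty\| .$$

The factor in parentheses depends neither on the width of the kernel nor on the dimension of the inputs.

## 4 Conclusions

The orthogonal decomposition controls the regularization path globally as well as locally, because it ties the speed of the normal to the growth of its norm. For separable data, essentially all the motion takes place while $C$ grows by a factor of about $N$, and the worst relative length is $\sqrt{\frac12\ln N}+o(1)$. The same is true of arbitrary data in the plane. From three dimensions on, one outlier can raise the relative length to a power of $N$, with an exponent that grows linearly in the dimension.

These long paths need an extreme range of the parameter. By (7) and (8), if $\|w_\infty\|=1$ and the path is constant beyond $C^*\ge1$, then

$$\Lambda(S)\le\sqrt{\tfrac12\ln(C^*N\ln N)}+\frac2{\sqrt{\ln N}} .$$

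Exponential length thus requires a doubly exponential $C^*$.

Our lower bounds concern the linear kernel, and the sets of Theorem 2 are not in general position. The constants in the exponents of the Corollary remain open. In particular, we know only that $\Lambda(N,3)$ lies between constant multiples of $N^{1/2}$ and $N^2$.

## Appendix

We prove the Lemma by folding the range of the indexes repeatedly. Folding was used by Ben-Tal and Nemirovski (2001) to describe regular polygons with few inequalities, and was developed by Kaibel and Pashkovich (2011) and Fiorini, Rothvoß, and Tiwary (2012). The matrix $H$ has no reflection symmetry, so we fold a symmetric function from which $H$ can be recovered.

**One reflection.** Call $(a,\rho)\in\mathbb R\times\{0,1\}$ *admissible* if $a$ is within $1/4$ of an integer of parity $\rho$. The maps $a\mapsto\pm a+2k$, with $k$ an integer, preserve admissibility. Let

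$$g(a,\rho;a',\rho')=(a-a')\sinh\theta(a-a')-\tfrac12(\rho+\rho'-2\rho\rho')\cosh\theta(a-a').$$

This function is unchanged when the same isometry of $\mathbb R$ is applied to $a$ and $a'$.

Let $W$ be the six-dimensional space of functions of $(a,\rho)$ spanned by $e^{\pm\theta a}$, $ae^{\pm\theta a}$ and $\rho e^{\pm\theta a}$. It is invariant under isometries in $a$, and $g$ is a sum of products $\psi(a,\rho)\chi(a',\rho')$ with $\psi,\chi\in W$. The three functions

$$\chi_1=2a\cosh\theta a-\rho\sinh\theta a,\qquad\chi_2=\sinh\theta a,\qquad\chi_3=\rho\sinh\theta a$$

are independent, belong to $W$, and are odd in $a$. They are nonnegative at admissible pairs with $a\ge0$, because $\rho=1$ then forces $a\ge3/4$. The addition formulas give

$$\begin{aligned}g(-a,\rho;a',\rho')-g(a,\rho;a',\rho')={}&\chi_1(a,\rho)\chi_2(a',\rho')+\chi_2(a,\rho)\chi_1(a',\rho')\\&+2\chi_3(a,\rho)\chi_3(a',\rho').\end{aligned}\tag{25}$$

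**One fold.** Fix a positive even integer $D$, and let $\hat a\in[0,D]$ be the distance from $a$ to $2D\mathbb Z$. Put $\chi_{r+3}(a,\rho)=\chi_r(D-a,\rho)$ for $r=1,2,3$. All six functions $\chi_r$ are nonnegative at admissible pairs with $a\in[0,D]$.

They also form a basis of $W$. Indeed, a function in the span of both triples is odd about $0$ and about $D$, hence periodic, and $W$ contains no nonzero periodic function. So there are unique $\psi_r\in W$ with

$$g(a,\rho;a',\rho')=\sum_{r=1}^6\psi_r(a,\rho)\chi_r(a',\rho').$$

Let $(a,\rho)$ be admissible. If $a<0$, comparing coefficients in (25) shows that $\psi_r(a,\rho)\ge\psi_r(-a,\rho)$ for all $r$. If $a>D$, the same argument after the isometry $a\mapsto D-a$ shows that $\psi_r(a,\rho)\ge\psi_r(2D-a,\rho)$. Finitely many such reflections carry $a$ to $\hat a$. Therefore

$$\psi_r(a,\rho)\ge\psi_r(\hat a,\rho),\qquad r=1,\dots,6. \tag{26}$$

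Now let $(a_i,\rho_i)$ and $(a'_j,\rho_j)$ be admissible, with $a_j'\in[0,BD]$. Assign each $j$ to one block $[JD,(J+1)D]$, $0\le J<B$, containing $a'_j$. Let $\sigma_J(a)=a-JD$ for even $J$, and $\sigma_J(a)=(J+1)D-a$ for odd $J$. This isometry agrees with the fold on block $J$, and it preserves both admissibility and the distance to $2D\mathbb Z$. For $j$ in block $J$ we thus have

$$g(a_i,\rho_i;a'_j,\rho_j)=g(\hat a_i,\rho_i;\hat a'_j,\rho_j)+\sum_{r=1}^6\bigl[\psi_r(\sigma_Ja_i,\rho_i)-\psi_r(\hat a_i,\rho_i)\bigr]\chi_r(\hat a'_j,\rho_j). \tag{27}$$

The brackets are nonnegative by (26). After multiplying the last factor by the indicator of block $J$, we see that one fold splits off $6B$ products of a nonnegative function of $i$ and a nonnegative function of $j$.

**Iteration.** Start from $a_i^0=i+\eta$ and $a_j'^{\,0}=j$. Fold successively with $D=2B^{m-1},2B^{m-2},\dots,2$, obtaining $a_i^k$ and $a_j'^{\,k}$ for $k=1,\dots,m$. Let $U_0$ be spanned by the vectors $(\psi(a_i^k,\rho_i))_i$ with $\psi\in W$ and $0\le k\le m$. Its dimension is at most $6m+6$, and the $6Bm$ products split off in (27) are $U_0$-terms.

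What remains is the matrix $g(a_i^m,\rho_i;a_j'^{\,m},\rho_j)$. The value $a_j'^{\,m}\in\{0,1,2\}$ determines $\rho_j$, so this matrix has at most three distinct columns, all in $U_0$. Its entries are clearly nonnegative when $\rho_i=\rho_j$. When $\rho_i\ne\rho_j$ they are nonnegative because $|a_i^m-a_j'^{\,m}|\ge\frac34$ and $\frac34\tanh\frac{3\theta}4>\frac12$. Hence the matrix $g(i+\eta,\rho_i;j,\rho_j)$ is a sum of $6Bm+3$ $U_0$-terms.

**Recovering $H$.** Let $U=\{(e^{-\theta i}u_i)_i:u\in U_0\}$. The generators with $k=0$ show that $U$ contains the vectors with components $1$, $i$, $\rho_i$, $q^i$, $iq^i$ and $\rho_iq^i$. With $s=i+\eta-j$,

$$2e^{-\theta s}g(i+\eta,\rho_i;j,\rho_j)=s(1-q^s)-\tfrac12\Delta_{ij}(1+q^s),$$

and therefore

$$H_{ij}=2e^{-\theta s}g(i+\eta,\rho_i;j,\rho_j)+\Bigl[(i+\eta)+(K-j)+\tfrac12\rho_i(1-\rho_j)+\tfrac12(1-\rho_i)\rho_j\Bigr]q^s .$$

The first summand is a sum of $6Bm+3$ $U$-terms, and the second is a sum of four. This proves the Lemma. ∎

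## References

Ben-Tal, A., and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26.

Bolte, J., and Pauwels, E. 2022. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* 195.

Chang, C.-C., and Lin, C.-J. 2001. Training ν-support vector classifiers: theory and algorithms. *Neural Computation* 13.

Cortes, C., and Vapnik, V. 1995. Support-vector networks. *Machine Learning* 20.

Fiorini, S., Rothvoß, T., and Tiwary, H. R. 2012. Extended formulations for polygons. *Discrete & Computational Geometry* 48.

Gärtner, B., Jaggi, M., and Maria, C. 2012. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3.

Gupta, C., Balakrishnan, S., and Ramdas, A. 2021. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research* 22.

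Hastie, T., Rosset, S., Tibshirani, R., and Zhu, J. 2004. The entire regularization path for the support vector machine. *Journal of Machine Learning Research* 5.

Kaibel, V., and Pashkovich, K. 2011. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*.

Pontil, M., and Verri, A. 1998. Properties of support vector machines. *Neural Computation* 10.

Schölkopf, B., Smola, A. J., Williamson, R. C., and Bartlett, P. L. 2000. New support vector algorithms. *Neural Computation* 12.

Torralba, D. 1996. *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*. PhD thesis, Université Montpellier II.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.
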